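# Solving Estimating Equations With One Joint Model: The Price of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula-based regression fits one joint distribution and reads every regression function off it. The answers are coherent, but they are suspected of being less accurate than separate fits. We study when this loss is unavoidable. For bounded variables and scalar, monotone, well-identified estimating equations, we construct one randomized estimate of the joint distribution whose regression functions, for all choices of covariates, each satisfy their own mean-square oracle inequality. The copula need not be smooth or structured. For families with polynomial covering numbers, such as the means, expectiles and quantiles of all portfolios, the additional squared error is of order $\log n/n$. Under strong monotonicity the leading constant is one. We then prove two limits for conditional means. Over a Hölder ball of response functions, adaptation stops at a nonparametric rate, which we determine exactly. At a fixed covariate value, and in $L_q$ for every $q>2$, adaptive coherent estimation loses a power of $n$ already for portfolios of two assets. Our estimators are not computationally efficient.

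*Keywords:* copula, regression, quantile, oracle inequality, adaptation, defensive forecasting

## 1. Introduction

Regression with copulas starts from an estimate of the joint distribution and derives conditional means, quantiles and other features from it (Noh et al., 2013; Tepegjozova et al., 2022). Nagler and Vatter (2024) unified these methods through estimating equations. They begin with an objection: a joint distribution is harder to estimate than a regression function, so the rates may be suboptimal. Their reply is that the detour buys *coherence*. All estimates are features of one distribution, so quantiles do not cross and covariance matrices are positive semidefinite.

This leaves open whether coherence has to be paid for. The available guarantees tie every regression to a model for the whole copula. A parametric copula gives root-$n$ rates when it is correct, and can be badly biased otherwise (Dette et al., 2014). A kernel estimator needs a smooth joint density and suffers from the curse of dimensionality. Simplified vines avoid the curse by restricting the entire dependence structure (Nagler and Czado, 2016).

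Take the portfolio example of Nagler and Vatter. The expected return of one portfolio may be linear in the economic indicators, and the Value-at-Risk of another may be additive. The tail of a third may be too irregular to estimate. For a reverse stress test, the manager also regresses the indicators on the returns. Separate methods can exploit each structure, but their answers generally contradict each other. Can one fitted distribution match all of them? We give three answers.

1. **In mean square, coherence is essentially free.** Consider bounded variables and a family of scalar monotone estimating equations with polynomial covering numbers. One randomized estimate of the joint law satisfies a separate oracle inequality for each well-identified problem, with an additional squared error of order $\log n/n$. Problems may use different covariates. Randomization is unnecessary if they use the same covariates, or if the joint density has known positive lower and upper bounds.

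2. **Large families have a price.** Consider the conditional means of all $\beta$-Hölder functions of a $d$-dimensional response. A coherent estimator can adapt to Hölder rates down to $n^{-\beta/(2\beta+d)}$. If it does, it cannot be uniformly faster than this, even for constant regression functions.

3. **Beyond mean square, the price is a power of $n$.** For portfolio means, no coherent estimator adapts to the smoothness of every portfolio at a fixed covariate value, or in $L_q$ with $q>2$. For uniform covariates, we find the best $L_q$ rates up to logarithms among coherent estimators that are nearly optimal in the supremum norm for the roughest portfolios.

The construction rests on defensive forecasting (Levin, 1976; Vovk et al., 2005), and in particular on an idea of Chernov and Vovk (2009). It is given in Section 2. Section 3 contains examples, Section 4 the oracle inequalities, and Section 5 the limits of coherence. Section 6 compares the results with earlier work. Assumptions are listed in Appendix A, and all proofs are in Appendix B.

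## 2. Coherent estimating equations

### 2.1 Regression problems

We observe iid copies $Z_1,\dots,Z_n$, $n\ge2$, of a vector $Z\in[0,1]^D$ with arbitrary law $P$. Write $P\varphi=\int\varphi\,dP$.

A *regression problem* $t\in T$ consists of a set $B_t\subset\{1,\dots,D\}$, which selects the covariates $X=Z_{B_t}$, and an identifying function $g_t(z,\theta)$ that is nonincreasing in $\theta\in\mathbb R$. Let $P_x$ be the law of $Z$ given $X=x$. The target $\theta_t^*(x)\in[0,1]$ solves

$$\psi_t(\theta,x):=P_x\,g_t(\cdot,\theta)=0.$$

A variable may be a response in one problem and a covariate in another.

### 2.2 Coherent estimators

For a law $Q$ on $[0,1]^D$, define

$$\theta_t(Q,x)=\sup\{\theta\in[0,1]:Q_x\,g_t(\cdot,\theta)\ge0\},\qquad \sup\emptyset=0.\tag{1}$$

Estimators $(\widehat\theta_t)_{t\in T}$ are *coherent* if $\widehat\theta_t=\theta_t(\widehat Q,\cdot)$ for a single, possibly randomized, estimate $\widehat Q$. One version of the conditional law is used for each covariate set.

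By Sklar's theorem, $\widehat Q$ amounts to a copula and a set of margins. If it has a density and $g_t$ depends only on the response $y$, then (1) solves

$$\int g_t(y,\theta)\,\widehat w(y)\,d\widehat Q_Y(y)=0,$$

where $\widehat w$ is the ratio of copula densities used by Nagler and Vatter (2024). We thus solve their equation with the fitted law of the response in place of the empirical law. Our lower bounds cover both versions.

### 2.3 Construction of the estimator

The estimator has three inputs.

- For each covariate set $B$, a finite set $\mathcal F_B$ of continuous *candidates* $f:[0,1]^B\to[0,1]$, with code lengths $\ell(f)$ satisfying $\sum_{f\in\mathcal F_B}e^{-\ell(f)}\le1$.
- A finite, possibly empty, set $\mathcal Q$ of *reference laws*, with $\sum_{\widetilde Q\in\mathcal Q}e^{-\ell(\widetilde Q)}\le1$.
- A resolution $\varepsilon\in(0,1/4]$ and a finite net $T_\varepsilon\subset T$ with $\log|T_\varepsilon|\le H$, as in (A2).

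The candidates need not be compatible with each other or with the reference laws.

**Discretization.** Divide $[0,1]^D$ into $N^D$ equal cells. Let $\bar z$ be the center of the cell containing $z$, and put $\bar f(x)=f(\bar x)$. Take any $N\ge N_0$, with $N_0$ from (A2), such that $|\bar f-f|\le\varepsilon$ for all candidates. No bound in Section 4 depends on $N$.

A *checkerboard law* $Q$ has a density $\dot Q$ that is constant on cells. Let $\bar P$ be the checkerboard law with the same cell probabilities as $P$. Let $\mathcal K$ be a nonempty compact convex set of checkerboard laws. Unless stated otherwise, $\mathcal K=\{Q:\dot Q\ge1/(n+1)\}$.

**Forecasts.** A *bet* is a function $W(Q,z)\ge0$ that is continuous in $Q\in\mathcal K$, constant on cells in $z$, and satisfies $QW(Q,\cdot)\le1$. Take countably many uniformly bounded bets $W_k$ with weights $\pi_k>0$, $\sum_k\pi_k\le1$. For $i=1,\dots,n$, choose $Q_i\in\mathcal K$ such that

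$$\sum_k\pi_{k,i}\{Q'W_k(Q_i,\cdot)-1\}\le0\quad\text{for all }Q'\in\mathcal K,\qquad \pi_{k,i}=\pi_k\prod_{j<i}W_k(Q_j,Z_j).\tag{2}$$

Lemma 1 shows that this is possible. The estimator is

$$\widehat Q=Q_I,\qquad I\text{ uniform on }\{1,\dots,n\}\text{ and independent of the data}.\tag{3}$$

**Bets.** For $\widetilde Q\in\mathcal Q$, we use the ratio of the $\widetilde Q$- and $Q$-probabilities of the cell of $z$, with weight $e^{-\ell(\widetilde Q)}/4$.

The other bets are indexed by $t'\in T_\varepsilon$, $f\in\mathcal F_{B_{t'}}$ and $\eta\in\{2^{-2},2^{-3},\dots\}$. Put $x=z_{B_{t'}}$ and write $\bar f$ for $\bar f(x)$. For $\theta\in[0,1]$, let

$$h_\theta(z)=\frac1{2\varepsilon}\int_{\theta-\varepsilon}^{\theta+\varepsilon}g_{t'}(\bar z,s)\,ds-\varepsilon\theta .$$

This is continuous and strictly decreasing in $\theta$. Let $\theta_\pm\in[0,1]$ minimize $|Q_xh_\theta\pm3\varepsilon|$, so that $\theta_-\le\theta_+$. Further, let

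$$G(\theta)=(\bar f-\theta)\{\eta(\bar f-\theta)-Q_xh_\theta\},\qquad v(Q,x)=\max_{0\le\theta\le1}G(\theta)\ge0,$$

and let $\mu$ be the probability density on $[0,1]$ proportional to $\{G(\theta)-v(Q,x)+\varepsilon^2\}_+$. Define three scores:

$$\begin{aligned}
S_1&=\int_0^1\mu(\theta)(\bar f-\theta)\{h_\theta(z)-Q_xh_\theta\}\,d\theta,\\
S_2&=(\bar f-\theta_+)\{h_{\theta_+}(z)+3\varepsilon\},\\
S_3&=(\theta_+-\theta_-)\{h_{\theta_-}(z)-h_{\theta_+}(z)-6\varepsilon\}.
\end{aligned}$$

Each gives a bet $1+\eta S$ with weight $\eta e^{-\ell(f)}/(4|T_\varepsilon|)$.

The first bet gains when the fitted equation fails to point towards a good candidate. The second gains when the candidate beats the fitted root. The third gains when the fitted equation is flat near its root. Ruling out flatness is what allows a finite net to control a continuum of quantiles without losing a constant.

## 3. Examples

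### 3.1 Identifying functions

Let $B$ be any covariate set. Let $y=\gamma^\top z$ be a *portfolio* of the other variables, with $\gamma_j\ge0$ and $\sum_j\gamma_j=1$. Write $[\theta]$ for the point of $[0,1]$ nearest to $\theta$. The constants $a,b$ below refer to the identification conditions (A3) and (A4).

**Example 1 (Means and classification).** For $g_t=y-[\theta]$, conditions (A3) and (A4) hold for every $P$ with $a=b=1$. If $y$ is binary, the target is a class probability.

**Example 2 (Expectiles).** For $g_t=\tau(y-[\theta])_+-(1-\tau)([\theta]-y)_+$ with $\tau\in(0,1)$, they hold for every $P$ with $a=\min(\tau,1-\tau)$ and $b=1$.

**Example 3 (Quantiles).** Let $g_t=\tau-\mathbb 1(y<\theta)$, and suppose the portfolio has a conditional density bounded by $b$. If the density is at least $a'$ within distance $r\le1$ of the quantile, (A3) holds with $a=\min(a'r,1)$. If it is at least $a$ on $[0,1]$, (A4) holds too.

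Let $T$ contain all three examples for all $B$, $\gamma$ and $\tau$. Take $\varepsilon/4$-nets for $\tau$ and, in the $\ell_1$-norm, for $\gamma$. With $N_0=\lceil4/\varepsilon\rceil$, the portfolio values compared in (A2) differ by at most $\varepsilon/2$. Hence (A2) holds with

$$H\le C D\log(1/\varepsilon)\tag{4}$$

for an absolute constant $C$.

### 3.2 Candidates and reference laws

The candidates can be nets of function classes. They can also be the outputs of regression methods trained on an independent sample. A copula model fitted to such a sample can serve as a reference law.

## 4. Oracle inequalities

### 4.1 Setup and notation

Let $\|\cdot\|_q$ be the $L_q$-norm under the law of the relevant covariates. The *excess risk* of a function $f$ in problem $t$ is

$$\mathcal E_t(f)=\mathrm E\int_{f(X)}^{\theta^*_t(X)}\psi_t(\theta,X)\,d\theta ,$$

where the expectation is over $X$ only. For means it equals $\|f-\theta_t^*\|_2^2/2$, and for quantiles it is the excess check loss. The remainder in our bounds is

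$$\Delta_n(f)^2=\varepsilon^2+\frac{\ell(f)+H+1}{n}.$$

Fix $L\ge1$. The Hölder ball $\mathcal H^s_p$ consists of the functions $[0,1]^p\to[0,1]$ whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. Its metric entropy in the supremum norm at radius $\rho\le1$ is at most $C\rho^{-p/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The classical minimax rate for this ball is $r_n(s)=n^{-s/(2s+p)}$ (Stone, 1982). We let $\mathcal H_p^\infty$ denote the constants in $[0,1]$ and put $r_n(\infty)=n^{-1/2}$.

### 4.2 Main results

**Theorem 1 (Oracle inequalities).** *Under (A1) and (A2), the estimator (3) has the following properties for every law $P$. The constant $C$ depends only on the constants $a,b$ of the problem in question.*

*(i) For every $t$ satisfying (A3) and every $f\in\mathcal F_{B_t}$,*
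$$\mathrm E\|\widehat\theta_t-\theta_t^*\|_2^2\le C\bigl\{\|f-\theta_t^*\|_2^2+\Delta_n(f)^2\bigr\}.$$

*(ii) If $t$ also satisfies (A4), then*
$$\bigl\{\mathrm E\,\mathcal E_t(\widehat\theta_t)\bigr\}^{1/2}\le\mathcal E_t(f)^{1/2}+C\Delta_n(f).$$

*(iii) For every $\widetilde Q\in\mathcal Q$, the Kullback–Leibler divergence satisfies*
$$\mathrm E\,\mathrm{KL}(\bar P\,\|\,\widehat Q)\le\mathrm{KL}(P\,\|\,\widetilde Q)+\frac{\ell(\widetilde Q)+3}{n}.$$

The bound for problem $t$ does not depend on how difficult the other problems are. They may even violate (A3). They enter only through $\varepsilon^2+H/n$. By (4), this is of order $D\log n/n$ for all means, expectiles and quantiles of all portfolios, given all subsets of the variables.

Part (iii) shows that $\widehat Q$ is also a good joint model. On an arbitrarily fine grid, it fits $P$ about as well as the best reference law.

In two common situations we can remove the randomization and obtain all bounds on one event. Write $\dot Q_{i,B}$ for the marginal density of $Z_B$ under $Q_i$.

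**(a) Common covariates.** If $B_t=B$ for all $t$, let $\widehat Q$ have density
$$\Bigl\{\frac1n\sum_{i=1}^n\dot Q_{i,B}(z_B)\Bigr\}\Bigl\{\frac1n\sum_{i=1}^n\frac{\dot Q_i(z)}{\dot Q_{i,B}(z_B)}\Bigr\},$$
and put $M=1$.

**(b) Bounded density.** If $P$ has a density with values in $[1/M,M]$ for a known $M$, take $\mathcal K=\{Q:1/M\le\dot Q\le M\}$ and $\widehat Q=n^{-1}\sum_iQ_i$.

**Theorem 2 (Simultaneous bounds).** *Assume (A1) and (A2), and let $\alpha\in(0,1)$. In either case (a) or (b), with probability at least $1-\alpha$,*
$$\|\widehat\theta_t-\theta_t^*\|_2^2\le CM^2\Bigl\{\|f-\theta_t^*\|_2^2+\Delta_n(f)^2+\frac{\log(1/\alpha)}n\Bigr\}$$
*for all $t$ satisfying (A3) and all $f\in\mathcal F_{B_t}$. Here $C$ depends only on the constants $a,b$ of problem $t$. Theorem 1(iii) remains valid.*

**Remark 1.** If $P$ is known to have uniform margins, $\mathcal K$ can be restricted to laws with uniform margins. The estimators of Theorem 1 and of case (b) are then copulas.

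### 4.3 Examples continued

**Corollary 1 (Each problem has its own rate).** *Assume (A1) and (A2). Let $\Theta_1,\Theta_2,\dots$ be classes of continuous $[0,1]$-valued functions, each defined for some covariate set. Suppose that for all $\rho\le1$, $\Theta_m$ contains a supremum-norm $\rho$-net of log-cardinality at most $c_m\rho^{-\kappa_m}$, where $\kappa_m>0$. Then one coherent estimator satisfies*
$$\mathrm E\|\widehat\theta_t-\theta_t^*\|_2^2\le C\bigl\{n^{-2/(2+\kappa_m)}+\varepsilon^2+H/n\bigr\}$$
*whenever $t$ satisfies (A3) and $\theta_t^*\in\Theta_m$. The constant depends only on $a,b,m,c_m$. In cases (a) and (b) the estimator can be taken nonrandomized, with an extra factor $M^2$.*

Take the family of Section 3.1, $\varepsilon=1/(4n)$, and the Hölder and additive classes of all rational orders. If one quantile function is additive with $s$-smooth components, it is estimated at the rate $n^{-s/(2s+1)}$. If one mean depends $s'$-smoothly on $k$ of its covariates, it is estimated at the rate $n^{-s'/(2s'+k)}$. The same fitted distribution achieves both, although the copula may have no density.

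**Corollary 2 (Reconciling given estimators).** *Let $T$ be the family of Section 3.1. Let $\widetilde\theta_1,\dots,\widetilde\theta_m$ be continuous $[0,1]$-valued regression estimates computed from an independent sample. Conditionally on that sample, one randomized coherent estimator satisfies*
$$\bigl\{\mathrm E\,\mathcal E_t(\widehat\theta_t)\bigr\}^{1/2}\le\mathcal E_t(\widetilde\theta_j)^{1/2}+C\Bigl(\frac{D\log n+\log m}{n}\Bigr)^{1/2}$$
*for every $t$ satisfying (A3) and (A4) and every $\widetilde\theta_j$ that uses the covariates of $t$. The constant depends only on $a,b$.*

Suppose the given methods use $n_0$ observations, $m$ is polynomial in $n_0$, and their excess risks are at least $n_0^{-c}$ for some $c<1$. Then a further $n\approx n_0/\log n_0$ observations make them coherent, with no loss even in the leading constants.

## 5. The limits of coherence

In this section, $Z=(Y,X)\in[0,1]^d\times[0,1]^p$ and $X$ is uniform. The targets are the means $m_\gamma(x)=\mathrm E\{\gamma(Y)\mid X=x\}$, for $\gamma$ in a family $\Gamma$ of $[0,1]$-valued functions. A coherent estimator $\widehat m_\gamma(x)=\widehat Q_x\gamma$ is linear in $\gamma$. The lower bounds use only this property, and they allow randomization.

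### 5.1 Large families

For a large family, the remainder $\varepsilon^2+H/n$ is of nonparametric order. We show that it cannot be improved in general.

Let $\Gamma=\mathcal H_d^\beta$ and $s_*=\beta p/d$, so that $r_n(s_*)=n^{-\beta/(2\beta+d)}$. Let $R(s)$ be the supremum of $\mathrm E\|\widehat m_\gamma-m_\gamma\|_2$ over all $P$ and $\gamma\in\Gamma$ with $m_\gamma\in\mathcal H_p^s$.

**Theorem 3 (Saturation).**

*(i) Given countably many values $s\in(0,\infty]$, one nonrandomized coherent estimator satisfies $R(s)\le C_s\{r_n(s)+r_n(s_*)\}$ for all of them.*

*(ii) There is $c=c(\beta,d,p)>0$ such that, if a coherent estimator has $R(s_*)\le\rho$ with $r_n(s_*)\le\rho\le c$, then*
$$R(\infty)\ge c\,n^{-1/2}\rho^{-d/(2\beta)}.$$
*In particular, if $R(s_*)=O\{r_n(s_*)\}$, then $R(s)$ is at least of order $r_n(s_*)$ for every $s\in(0,\infty]$.*

Without coherence, each $\gamma$ can be treated separately. Corollary 1 with $T=\{\gamma\}$ then gives $r_n(s)$ also for finite $s>s_*$. The loss occurs for all $\beta$, including $\beta>d/2$, where $\Gamma$ is a Donsker class.

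### 5.2 Portfolio returns under other losses

Let $d\ge2$, and let $\Gamma$ consist of the portfolios $y\mapsto\gamma^\top y$. Fix $s_0>0$, and consider the laws under which every $m_\gamma$ lies in $\mathcal H_p^{s_0}$. Let $R_q(s)$ be the supremum of $\mathrm E\|\widehat m_\gamma-m_\gamma\|_q$ over these laws and over all $\gamma$ with $m_\gamma\in\mathcal H_p^s$. Thus $R_q(s_0)$ concerns all portfolios. The risk $R_q(\infty)$ concerns *hedged* portfolios, whose expected return does not depend on $x$.

**Theorem 4 (A polynomial price).** *There is $c=c(s_0,p)>0$ with the following property. Let $2\le q\le q'\le\infty$. If a coherent estimator has $R_{q'}(s_0)\le\rho$ with $r_n(s_0)\le\rho\le c$, then*
$$R_q(\infty)\ge c\,n^{-1/2}\rho^{-\kappa},\qquad\kappa=\frac{p/2-p/q}{s_0+p/q'}.$$
*The same holds with $\kappa=p/(2s_0)$ if both norms are replaced by the absolute error at a fixed point $x_0$.*

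A fixed covariate value is the setting of Nagler and Vatter (2024). There, a coherent estimator that is optimal up to logarithms for the roughest portfolios has essentially the same worst-case rate for hedged ones. Writing $\rho=\sigma^{s_0}$, the lower bound becomes $c(n\sigma^p)^{-1/2}$. This is the trade-off of a kernel estimator that uses one bandwidth $\sigma$ for all portfolios.

For $q=q'>2$, the exponent $\kappa$ is positive. For $q\le2$, Corollary 1 shows that no power of $n$ is lost. The threshold is therefore exactly $q=2$.

**Theorem 5 (Attainable rates).** *Fix a finite $s_1>s_0$. The following bounds hold for all $s\in[s_0,s_1]\cup\{\infty\}$ and $q\in[2,\infty]$, with $C=C(s_0,s_1,d,p,L)$.*

*(i) One nonrandomized coherent estimator satisfies*
$$R_q(s)\le C\log n\,\bigl\{r_n(s)+n^{-1/q}\,r_n(s_0)^{1-2/q}\bigr\}.$$

*(ii) Without the requirement of coherence, one estimator satisfies $R_q(s)\le C\,r_n(s)\log n$.*

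With $q'=\infty$ and $\rho=r_n(s_0)$, the bound of Theorem 4 equals $c\,n^{-1/q}r_n(s_0)^{1-2/q}$. Since $R_q(s)\ge R_q(\infty)$, the extra term in (i) is sharp up to logarithms among coherent estimators whose $R_\infty(s_0)$ is optimal up to logarithms.

## 6. Discussion

The closest predecessor of Theorem 1 is due to Chernov and Vovk (2009). For binary outcomes, they show that one forecast can match finitely many experts, each judged by its own mixable proper loss. They note that the method extends to other outcome spaces. For finitely many means with common covariates, a bound of our type can be obtained from their approach.

Omniprediction pursues a related goal (Gopalan et al., 2022). Gibbs and Tibshirani (2025) obtain excess risks of order $n^{-1/2}$, up to logarithms, for bounded proper losses. Farina and Perdomo (2026) construct generative models that pass families of tests at the rate $n^{-1/2}$. Such a remainder is too large to preserve a squared error like $n^{-4/5}$. Liu et al. (2026) obtain fast rates for mixable proper losses.

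Several other methods enforce coherence with different guarantees. Rearrangement and forecast reconciliation improve an error aggregated over problems (Chernozhukov et al., 2010; van Erven and Cugliari, 2015). Wu et al. (2026) fit a joint law to incompatible conditional predictions, and measure accuracy against those predictions. Bickel and Ritov (2003) ask when one nonparametric estimator can be plugged into many functionals at the root-$n$ rate.

To our knowledge, the following aspects are new.

- One joint law serves all choices of covariates, each problem at its own nonparametric rate.
- This holds for a continuum of nonlinear, possibly discontinuous estimating equations, with leading constant one under (A4).
- The price for large families is determined by matching bounds, and the price for portfolio means appears exactly when $q$ exceeds two.

We also borrow several tools. Code lengths and metric entropy are used as in Barron and Cover (1991) and Yang and Barron (1999). Linear bets whose variance is absorbed by curvature appear in Cesa-Bianchi et al. (2007) and Wintenberger (2017). The function $v$ is a gap function of the kind used by Nesterov and Scrimali (2011). The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009). Theorem 5(ii) is the classical method of Lepski (1990), in the form of Goldenshluger and Nemirovski (1997), and is included for comparison.

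The results have limitations. Equation (2) is a fixed-point problem in dimension $N^D$, so the construction shows what is statistically possible but is not a practical algorithm. We treat bounded scalar equations, which excludes heavy-tailed means and coupled systems, and we give no limit distributions. Two questions remain open. The first is whether Theorem 2 holds for varying covariates without a density bound. The second is the exact $L_q$ rate, $2<q<\infty$, when nothing is required in the supremum norm.

## Appendix A. Assumptions

The first two assumptions concern the family of problems and do not involve $P$.

**(A1)** Each $g_t:[0,1]^D\times\mathbb R\to[-1,1]$ is measurable and nonincreasing in its second argument.

**(A2)** There are $T_\varepsilon\subset T$ with $\log|T_\varepsilon|\le H$ and an integer $N_0$ with the following property. Every $t\in T$ has a representative $t'\in T_\varepsilon$ such that $B_{t'}=B_t$ and
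$$g_t(z,\theta+\varepsilon)-\varepsilon\le g_{t'}(z',\theta)\le g_t(z,\theta-\varepsilon)+\varepsilon$$
for all $\theta\in\mathbb R$ and all $z,z'$ with $\max_j|z_j-z_j'|\le1/N_0$.

The other two concern a single problem $t$ under $P$. They are required for almost every $x$, with constants $0<a\le1\le b$ that may depend on $t$.

**(A3)** There is a measurable $\theta_t^*(x)\in[0,1]$ with $\psi_t\{\theta_t^*(x),x\}=0$. The function $\psi_t(\cdot,x)$ is $b$-Lipschitz on $\mathbb R$, and $|\psi_t(\theta,x)|\ge a|\theta-\theta_t^*(x)|$ for $\theta\in[0,1]$.

**(A4)** For $0\le\theta\le\theta'\le1$, we have $\psi_t(\theta,x)-\psi_t(\theta',x)\ge a(\theta'-\theta)$.

Assumption (A2) measures closeness in a Lévy-type distance, so it admits indicator functions. Assumptions (A3) and (A4) impose no regularity in $x$. The estimator does not use $a$ or $b$.

## Appendix B. Proofs

### B.1 The forecasting lemma

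A *score bet* is a bet of the form $W_k=1+\eta_kS_k$ with $|S_k|\le2$ and $0<\eta_k\le1/4$.

**Lemma 1.** *Forecasts satisfying (2) exist. Suppose that $\bar P\le(1+1/n)Q'$ for some $Q'\in\mathcal K$. Then $\mathrm E\sum_k\pi_{k,n+1}\le e$. Moreover, there is a random variable $\Lambda\ge0$ with $\Pr(\Lambda>1+2u)\le e^{-u}$ for $u\ge0$, such that every score bet satisfies*
$$\frac1n\sum_{i=1}^nP\bigl\{S_k(Q_i,\cdot)-2\eta_kS_k(Q_i,\cdot)^2\bigr\}\le\frac{2\log(1/\pi_k)+\Lambda}{n\eta_k}.\tag{5}$$

*Proof.* Identify checkerboard laws with their vectors of cell probabilities. Let $A(Q)$ be the vector of cell values of $\sum_k\pi_{k,i}W_k(Q,\cdot)$. The series converges uniformly, so $A$ is continuous.

By Brouwer's theorem, the map sending $Q$ to the Euclidean projection of $Q+A(Q)$ onto $\mathcal K$ has a fixed point $Q_i$. The characterization of projections gives, for all $Q'\in\mathcal K$,
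$$\langle A(Q_i),Q'\rangle\le\langle A(Q_i),Q_i\rangle\le\sum_k\pi_{k,i}.$$
This is (2). The choice depends only on the cells of $Z_1,\dots,Z_{i-1}$, so it is measurable.

Bets are nonnegative and constant on cells. Hence (2) yields
$$\mathrm E\Bigl(\sum_k\pi_{k,i+1}\Bigm|Z_1,\dots,Z_{i-1}\Bigr)=\langle A(Q_i),\bar P\rangle\le(1+1/n)\sum_k\pi_{k,i}.$$
Iterating gives $\mathrm E\sum_k\pi_{k,n+1}\le e$.

For a score bet, put $u_{k,i}=P\{1/W_k(Q_i,\cdot)\}$ and $U_k=\prod_i\{W_k(Q_i,Z_i)u_{k,i}\}^{-1}$. Successive conditioning gives $\mathrm EU_k=1$. Summing over score bets, define
$$V=\sum_k\pi_k\prod_iu_{k,i}^{-1/2}=\sum_k\pi_{k,n+1}^{1/2}(\pi_kU_k)^{1/2}.$$
The Cauchy–Schwarz inequality gives $\mathrm EV\le e^{1/2}$. By Markov's inequality, $\Lambda=(2\log V)_+$ has the stated tail. For each $k$, we have $-\sum_i\log u_{k,i}\le2\log(1/\pi_k)+\Lambda$.

Finally, $1/(1+w)\le1-w+2w^2$ for $w\ge-1/2$. Therefore
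$$-\log u_{k,i}\ge1-u_{k,i}\ge\eta_kP\{S_k(Q_i,\cdot)-2\eta_kS_k(Q_i,\cdot)^2\},$$
which proves (5). ∎

The tail bound implies $\mathrm E\Lambda\le3$. For the default $\mathcal K$, the hypothesis holds with $Q'=(n\bar P+\mathrm{Unif})/(n+1)$. In case (b) it holds with $Q'=\bar P$. Both laws have uniform margins if $P$ does, which justifies Remark 1.

### B.2 Proofs of Theorems 1 and 2

**Step 1: The scores define bets.** The function $\theta\mapsto Q_xh_\theta+\varepsilon\theta$ is continuous and nonincreasing. Hence $\theta_\pm$ are unique, depend continuously on $Q$, and satisfy
$$(\vartheta-\theta_\pm)(Q_xh_{\theta_\pm}\pm3\varepsilon)\le0\qquad\text{for all }\vartheta\in[0,1].\tag{6}$$
The normalizing constant of $\mu$ is positive, because $G$ is continuous. So all three scores are continuous in $Q$. They are also constant on cells.

Clearly $Q_xS_1=0$, and (6) gives $Q_xS_2\le0$. Adding the two inequalities (6), with $\vartheta=\theta_\mp$, gives $Q_xS_3\le0$. Since $|g_{t'}|\le1$ and $\varepsilon\le1/4$,
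$$S_1^2\le4\int\mu(\theta)(\bar f-\theta)^2d\theta,\qquad S_2^2\le4(\bar f-\theta_+)^2,\qquad S_3^2\le4(\theta_+-\theta_-)^2.\tag{7}$$
Thus we have score bets. The likelihood-ratio bets are finitely many, continuous and bounded on $\mathcal K$. All weights together sum to at most one, so Lemma 1 applies.

**Step 2: Passing to the net.** Fix $t$ satisfying (A3), its representative $t'$, a candidate $f$, and the dyadic $\eta\in(a/64,a/32]$. We suppress $t$ and $x$ where possible. From now on, $C$ depends only on $a,b$. For each of the three corresponding scores, (5) gives
$$\frac1n\sum_iP\{S(Q_i,\cdot)-2\eta S(Q_i,\cdot)^2\}\le C\{\Delta_n(f)^2+\Lambda/n\}.\tag{8}$$

By (A1) and (A2), for $\theta\in[0,1]$,
$$g_t(z,\theta+2\varepsilon)-2\varepsilon\le h_\theta(z)\le g_t(z,\theta-2\varepsilon)+\varepsilon.\tag{9}$$
Integrating with respect to $P_x$ and using the Lipschitz condition gives
$$|P_xh_\theta-\psi(\theta)|\le4b\varepsilon.\tag{10}$$

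For every checkerboard law $Q$ with positive density,
$$\theta_--2\varepsilon\le\theta_t(Q,x)\le\theta_++2\varepsilon.\tag{11}$$
Indeed, if $\theta_->2\varepsilon$, then (6) gives $Q_xh_{\theta_-}\ge3\varepsilon$, and (9) gives $Q_xg_t(\cdot,\theta_--2\varepsilon)>0$. If $\theta_+<1-2\varepsilon$, then $Q_xh_{\theta_+}\le-3\varepsilon$, so $Q_xg_t(\cdot,\theta_++2\varepsilon)<0$. In the remaining cases the respective inequality in (11) is trivial.

By (6) with $\vartheta=\bar f$,
$$v(Q,x)\ge G(\theta_\pm)\ge\eta(\bar f-\theta_\pm)^2-3\varepsilon|\bar f-\theta_\pm|\ge\frac\eta2(\bar f-\theta_\pm)^2-\frac{9\varepsilon^2}{2\eta}.$$
Together with (11), this yields
$$\{\theta_t(Q,x)-\bar f\}^2\le C\{v(Q,x)+\varepsilon^2\}.\tag{12}$$

**Step 3: The first score.** By (A3) and monotonicity, for each $\theta\in[0,1]$ we have $\psi(\theta)=k(\theta^*-\theta)$ with some $k\in[a,b]$. Hence
$$(\bar f-\theta)\psi(\theta)\ge a(\bar f-\theta)^2-b|\bar f-\theta|\,|\bar f-\theta^*|.$$
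The definition of $G$ gives
$$P_xS_1=\int\mu(\theta)\bigl\{(\bar f-\theta)P_xh_\theta-\eta(\bar f-\theta)^2+G(\theta)\bigr\}d\theta,$$
and $\int\mu G\ge v-\varepsilon^2$. Using (7), (10) and $a-9\eta\ge a/2$, we obtain
$$\begin{aligned}
P_x(S_1-2\eta S_1^2)&\ge v-\varepsilon^2+\int\mu(\theta)\Bigl\{\frac a2(\bar f-\theta)^2-b|\bar f-\theta|\bigl(|\bar f-\theta^*|+4\varepsilon\bigr)\Bigr\}d\theta\\
&\ge v-\varepsilon^2-\frac{b^2}{2a}\bigl(|\bar f-\theta^*|+4\varepsilon\bigr)^2.
\end{aligned}$$
Integrate over $x$, and apply (8) and $|\bar f-f|\le\varepsilon$. This gives
$$\frac1n\sum_i\int v(Q_i,x)\,dP_X(x)\le C\bigl\{\|f-\theta^*\|_2^2+\Delta_n(f)^2+\Lambda/n\bigr\}.\tag{13}$$
Combining (12) and (13) and taking expectations proves Theorem 1(i).

In cases (a) and (b), $\widehat Q_x$ is a convex combination of the $(Q_i)_x$ with weights at most $M^2/n$. The function $v$ is nonnegative. It is also convex in $Q_x$, being a maximum of affine functions. Therefore
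$$v(\widehat Q,x)\le\frac{M^2}n\sum_iv(Q_i,x).$$
Apply (12) to $\widehat Q$, and then (13). The variable $\Lambda$ does not depend on $t$ or $f$, so the bound of Theorem 2 holds on the single event $\{\Lambda\le1+2\log(1/\alpha)\}$.

**Step 4: The leading constant.** Assume (A4), and put $\Phi(\theta)=\int_\theta^{\theta^*}\psi(s)\,ds$, so that $\mathcal E_t(f)=\mathrm E\,\Phi(f)$. The function $\Phi$ is $a$-strongly convex on $[0,1]$, with derivative $-\psi$. Thus
$$(\bar f-\theta_+)\psi(\theta_+)\ge\Phi(\theta_+)-\Phi(\bar f)+\frac a2(\bar f-\theta_+)^2.$$
By (7), (10) and $8\eta\le a/4$,
$$\begin{aligned}
P_x(S_2-2\eta S_2^2)&\ge\Phi(\theta_+)-\Phi(\bar f)+\frac a4(\bar f-\theta_+)^2-7b\varepsilon|\bar f-\theta_+|\\
&\ge\Phi(\theta_+)-\Phi(\bar f)-C\varepsilon^2.
\end{aligned}$$
Similarly, (A4) gives
$$P_x(S_3-2\eta S_3^2)\ge\frac{3a}4(\theta_+-\theta_-)^2-14b\varepsilon(\theta_+-\theta_-)\ge\frac a2(\theta_+-\theta_-)^2-C\varepsilon^2.$$

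Evaluate $\theta_\pm$ at $(Q_I,X)$, where $X$ is an independent covariate vector, and take expectations over the data, $I$ and $X$. The last two displays, (8) and (11) give
$$\mathrm E\,\Phi(\theta_+)\le\mathcal E_t(\bar f)+C\Delta_n(f)^2,\qquad\mathrm E(\widehat\theta_t-\theta_+)^2\le C\Delta_n(f)^2.$$

Since $\Phi(\theta)\ge a(\theta-\theta^*)^2/2$ and $|\Phi'(\theta)|\le b|\theta-\theta^*|$, the function $\Phi^{1/2}$ is $b/\sqrt{2a}$-Lipschitz on $[0,1]$. Minkowski's inequality now gives
$$\{\mathrm E\,\Phi(\widehat\theta_t)\}^{1/2}\le\{\mathrm E\,\Phi(\theta_+)\}^{1/2}+C\Delta_n(f),\qquad\mathcal E_t(\bar f)^{1/2}\le\mathcal E_t(f)^{1/2}+C\varepsilon.$$
This proves Theorem 1(ii).

**Step 5: The joint fit.** We may assume $\mathrm{KL}(P\|\widetilde Q)<\infty$. Let $W$ be the bet belonging to $\widetilde Q$. Lemma 1 and Jensen's inequality give
$$\sum_i\mathrm E\log W(Q_i,Z_i)\le1+\log4+\ell(\widetilde Q).$$
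Grouping into cells cannot increase the divergence, so
$$P\log W(Q_i,\cdot)\ge\mathrm{KL}(\bar P\|Q_i)-\mathrm{KL}(P\|\widetilde Q).$$
Averaging over $i$ proves Theorem 1(iii). In cases (a) and (b), concavity shows that the log-density of $\widehat Q$ is at least $n^{-1}\sum_i\log\dot Q_i$. The same bound follows. ∎

### B.3 Proofs of the corollaries

For Corollary 1, take as candidates the nets of $\Theta_m$ of radius $n^{-1/(2+\kappa_m)}$, for $m\le n$. Give each element the code length $m$ plus the log-cardinality of its net. If $\theta_t^*\in\Theta_m$ with $m\le n$, some candidate satisfies
$$\|f-\theta_t^*\|_2^2+\ell(f)/n\le(1+c_m)n^{-2/(2+\kappa_m)}+m/n.$$
Apply Theorem 1(i), or integrate the tail bound of Theorem 2. For $n<m$ the claim is trivial, since the error is at most one.

For Corollary 2, apply Theorem 1(ii) with $\ell(\widetilde\theta_j)=\log m$, $\varepsilon=1/(4n)$ and (4). ∎

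### B.4 Proofs of Theorems 3 and 4

We use two facts. First, let $e_\gamma=\widehat m_\gamma-m_\gamma$ be the error of a coherent estimator, and let $\gamma=(\gamma_0+\lambda\gamma_1)/(1+\lambda)$ with $0\le\lambda\le1$. Then $e_{\gamma_0}=(1+\lambda)e_\gamma-\lambda e_{\gamma_1}$. For every seminorm it follows that
$$\|e_{\gamma_0}\|\le2\|e_\gamma\|+\lambda\|e_{\gamma_1}\|.\tag{14}$$

Second, suppose that two laws have $\chi^2$-divergence at most $1/(2n)$. By Pinsker's inequality, their $n$-fold products have total variation distance at most $1/2$. If the targets under these laws are $m$ and $m'$, the triangle inequality gives, for every estimator and seminorm,
$$\mathrm E\|\widehat m-m\|+\mathrm E'\|\widehat m-m'\|\ge\tfrac12\|m-m'\|.\tag{15}$$

In each dimension, fix a smooth function $\phi$ with $0\le\phi\le1=\phi(0)$ and support inside the open unit cube centered at zero. The *bump* on a cube is the corresponding translate and dilate of $\phi$. A sum of bumps on disjoint cubes of side $\sigma\le1$, multiplied by $c_0\sigma^s$, belongs to the Hölder ball of order $s$ if $c_0$ is small enough. The threshold depends only on $s$ and the dimension.

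**Proof of Theorem 3.** The family $\Gamma$ is equicontinuous, so the functions $\gamma(y)-[\theta]$ satisfy (A2) with $H\le C\varepsilon^{-d/\beta}$. Take $\varepsilon=\min\{r_n(s_*),1/4\}$ and apply Corollary 1 in case (a). For $\mathcal H_p^s$ use $\kappa_m=p/s$, and for the constants use $\kappa_m=d/\beta$. This proves (i).

For (ii), let $k$ be an integer with $1\le k\le n^{d/(2\beta+d)}$. Put
$$A=k^{-\beta/d}=k^{-s_*/p},\qquad\lambda=A^{-1}\sqrt{k/n}\le1.$$
Choose $k$ disjoint cubes of side $1/\lceil k^{1/p}\rceil$ in $[0,1]^p$, with bumps $\phi_i$. Choose $k$ disjoint cubes of side $1/(2\lceil k^{1/d}\rceil)$ in $[0,1/2]^d$, with centers $y_i$ and bumps $\chi_i$.

Let $\gamma_*$ be $c_0$ times a fixed smooth $[0,1]$-valued function that vanishes on $[0,1/2]^d$ and equals one at $\mathbf 1=(1,\dots,1)$. For $\omega\in\{0,1\}^k$, put $\gamma_\omega=c_0A\sum_i\omega_i\chi_i$. For small $c_0$, all these functions lie in $\Gamma$.

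Under $P_\omega$, given $X=x$, let
$$\Pr(Y=y_i)=\frac{\phi_i(x)}4,\qquad\Pr(Y=\mathbf 1)=\frac12-\frac{\lambda A}4\sum_i\omega_i\phi_i(x),$$
and let $Y=\mathbf 0$ otherwise. Then
$$m_{\gamma_\omega}=\frac{c_0A}4\sum_i\omega_i\phi_i\in\mathcal H_p^{s_*},\qquad m_{\gamma_*}=\frac{c_0}2-\lambda m_{\gamma_\omega},$$
again for small $c_0$. The function $(\gamma_*+\lambda\gamma_\omega)/(1+\lambda)$ lies in the convex set $\Gamma$ and has a constant conditional mean. By (14),
$$\mathrm E_\omega\|e_{\gamma_*}\|_1\le2R(\infty)+\lambda\rho.$$

The outcomes $\mathbf 0$ and $\mathbf 1$ always have conditional probability at least $1/4$. If $\omega$ and $\omega'$ differ only in coordinate $i$, their $\chi^2$-divergence is therefore at most $8(\lambda A/4)^2/k=1/(2n)$. Apply (15) with the $L_1$-norm on the $i$th cube, sum over $i$, and average over $\omega$:
$$2^{-k}\sum_\omega\mathrm E_\omega\|e_{\gamma_*}\|_1\ge\frac{c_0\lambda A}{16}\sum_i\|\phi_i\|_1\ge c_1\lambda A,\qquad c_1=\frac{c_02^{-p}}{16}\int\phi .$$
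Hence $2R(\infty)\ge\lambda(c_1A-\rho)$.

Take $k=\lfloor\{c_1/(2\rho)\}^{d/\beta}\rfloor$, which is admissible when $r_n(s_*)\le\rho\le c_1/2$. Then $\rho\le c_1A/2$, and
$$R(\infty)\ge\frac{c_1}4\sqrt{k/n}\ge c\,n^{-1/2}\rho^{-d/(2\beta)}.$$
The last assertion follows from $n^{-1/2}r_n(s_*)^{-d/(2\beta)}=r_n(s_*)$ and $R(s)\ge R(\infty)$. ∎

**Proof of Theorem 4.** Let $n^{-1/(2s_0+p)}\le\sigma\le1$. Let $\phi_\sigma$ be the bump on the cube of side $\sigma$ at the center of $[0,1]^p$. Put
$$A=c_0\sigma^{s_0},\qquad\lambda=n^{-1/2}\sigma^{-s_0-p/2}\le1,$$
where $c_0\le1/4$ is small. For $\omega\in\{0,1\}$, let $Y_1,Y_2$ be conditionally independent Bernoulli variables with means
$$m_1=\tfrac12+A\phi_\sigma,\qquad m_2=\tfrac12-\omega\lambda A\phi_\sigma.$$
Set the other components of $Y$ to zero. By convexity, all portfolio means lie in $\mathcal H_p^{s_0}$. The $\chi^2$-divergence of $P_1$ from $P_0$ is at most $4\lambda^2A^2\sigma^p\le1/(4n)$.

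Let $\|\cdot\|$ be the $L_q$-norm on the small cube, and let $e_1,e_2$ be the errors for the two assets. Hölder's inequality gives
$$\|\phi_\sigma\|\ge\sigma^{p/q}\int\phi,\qquad\mathrm E_\omega\|e_1\|\le\sigma^{p/q-p/q'}\rho .$$
Under $P_0$, the second asset is hedged. Under $P_1$, the portfolio $(Y_2+\lambda Y_1)/(1+\lambda)$ is hedged. Using (14) in the second case, we get under both laws
$$\mathrm E_\omega\|e_2\|\le2R_q(\infty)+\lambda\sigma^{p/q-p/q'}\rho.$$
By (15), the left side is at least $\lambda A\|\phi_\sigma\|/4$ under one of them. With $c_1=(c_0/4)\int\phi$, it follows that
$$2R_q(\infty)\ge\lambda\sigma^{p/q}\bigl(c_1\sigma^{s_0}-\sigma^{-p/q'}\rho\bigr).$$

Take $\sigma=(2\rho/c_1)^{1/(s_0+p/q')}$. If $r_n(s_0)\le\rho\le c_1/2$, then $1\ge\sigma\ge r_n(s_0)^{1/s_0}=n^{-1/(2s_0+p)}$, so this choice is admissible. We obtain
$$R_q(\infty)\ge\frac{c_1}4\,n^{-1/2}\sigma^{p/q-p/2}=\frac{c_1}4\,n^{-1/2}(2\rho/c_1)^{-\kappa}.$$
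Since $\kappa\le p/(2s_0)$, the constant can be chosen independently of $q$ and $q'$.

For the pointwise statement, center the bump at $x_0$ and use the seminorm $|e(x_0)|$. The same calculation applies with $q=q'=\infty$. ∎

### B.5 Proof of Theorem 5

Splitting the sample changes only constants, so suppose we have two independent samples of size $n$. We may also assume that $n$ is large. Let $\Gamma_n$ be a $1/n$-net of the portfolio weights in the $\ell_1$-norm, of size polynomial in $n$. Take $N=\lceil n^{1/\min(s_0,1)}\rceil$.

**Step 1: Pilot bands.** Let $\Pi_j$ be the $L_2$-projection onto functions that are polynomials of degree at most $\lceil s_1\rceil-1$ on each dyadic cube of side $2^{-j}$. Its kernel $K_j(x,x')$ is bounded by $C2^{jp}$ and vanishes unless $x,x'$ lie in the same cube. Thus $\Pi_j$ is uniformly bounded in the supremum norm. Taylor's theorem gives $\sup|\Pi_jm-m|\le C2^{-js}$ for $m\in\mathcal H_p^s$ and $s\le s_1$. Constants are reproduced exactly.

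Let $j(s)$ be the least integer with $2^{j(s)}\ge n^{1/(2s+p)}$, so that $j(\infty)=0$. Put
$$J=j(s_0),\qquad\delta_j=2^{jp/2}n^{-1/2}\log n.$$
Then $\delta_{j(s)}$ is of order $r_n(s)\log n$. For $\gamma'\in\Gamma_n$ and $0\le j\le J$, compute from the first sample
$$\frac1n\sum_iK_j(\bar x,X_i)\,\gamma'^\top Y_i .$$
Clip this to $[0,1]$ and round to a multiple of $1/n$. Call the result $f_{\gamma',j}(x)$.

Both the absolute value and the variance of each summand are at most $C2^{jp}$. By Bernstein's inequality, the average deviates from $\Pi_jm_{\gamma'}(\bar x)$ by more than $\delta_j/2$ with probability at most $2\exp(-c\log^2n)$. There are polynomially many triples $(\gamma',j,\bar x)$. So no such deviation occurs on an event $\Omega_n$ of probability at least $1-1/n$.

Suppose that $m_\gamma\in\mathcal H_p^s$, and let $\gamma'\in\Gamma_n$ be within $1/n$ of $\gamma$. Replacing $\gamma,x,y$ by $\gamma',\bar x,\bar y$ changes conditional means by $O(1/n)$. For $j(s)\le j\le J$, the projection bias is $O\{r_n(s)\}=o(\delta_j)$. Hence on $\Omega_n$, for these $j$ and almost every $x$,
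$$|f_{\gamma',j}(x)-m_\gamma(x)|\le\delta_j,\qquad|f_{\gamma',j}(x)-P_x(\gamma'^\top\bar y)|\le\delta_j.\tag{16}$$
The complement of $\Omega_n$ contributes at most $1/n$ to each risk.

**Step 2: Separate estimators.** For given $\gamma$ and $x$, take the least $j$ for which the intervals $[f_{\gamma',l}(x)\pm\delta_l]\cap[0,1]$, $j\le l\le J$, have a common point. Return the midpoint of their intersection. On $\Omega_n$, (16) shows that $j\le j(s)$ and that the error is at most $2\delta_{j(s)}$. This proves (ii).

**Step 3: The coherent estimator.** Let $\mathcal K$ be the set of checkerboard laws with uniform $X$-marginal that satisfy
$$|Q_x(\gamma'^\top y)-f_{\gamma',J}(x)|\le\delta_J\qquad\text{for all }\gamma'\in\Gamma_n\text{ and all }x.$$
Since the $X$-marginal is fixed, $Q_x$ is affine in $Q$, and $\mathcal K$ is compact and convex. Also, $Q_x(\gamma'^\top y)=Q_x(\gamma'^\top\bar y)$ for checkerboard laws. On $\Omega_n$, averaging (16) over cells with $s=s_0$ shows that $\bar P\in\mathcal K$. If $\mathcal K$ is empty, return the uniform law.

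For $\gamma'\in\Gamma_n$ and $j\le J$, put
$$\xi=f_{\gamma',j}(x)-Q_x(\gamma'^\top y),\qquad w(Q,x)=\operatorname{sign}(\xi)(|\xi|-\delta_j)_+,$$
$$S=w(Q,x)\{\gamma'^\top\bar y-Q_x(\gamma'^\top y)\}.$$
Then $Q_xS=0$ and $|S|\le|w|\le1$. Run (2) on the second sample, with the bets $1+S/4$ and equal weights. Return $\widehat Q=n^{-1}\sum_iQ_i\in\mathcal K$.

Condition on a first sample in $\Omega_n$. Take $\gamma,\gamma'$ as in (16) and $j=j(s)$. Then
$$P_xS\ge|w|(|\xi|-\delta_j)=w^2,\qquad\text{so}\qquad P_x(S-S^2/2)\ge w^2/2.$$
The function $w^2$ is convex in $Q$. Lemma 1 therefore gives, for $\widehat w=w(\widehat Q,\cdot)$,
$$\mathrm E\|\widehat w\|_2^2\le C\log n/n.$$
Moreover, (16) and $\widehat Q\in\mathcal K$ imply $\|\widehat w\|_\infty\le3\delta_J$. Interpolation and Jensen's inequality yield
$$\mathrm E\|\widehat w\|_q\le(3\delta_J)^{1-2/q}(C\log n/n)^{1/q}.$$
Finally, $|\widehat m_\gamma-m_\gamma|\le|\widehat w|+2\delta_{j(s)}+1/n$. This proves (i). ∎
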